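\documentclass[final,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Lossy Compression of Exponential Sources with Asymptotically Minimal Codebooks using Stick-Breaking Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-rate compression of an i.i.d.\ exponential source with mean $1/\lambda$ is studied under a constraint on the expected one-sided error. Binary expansion coding is known to come within a constant number of bits \emph{per sample} of the rate distortion function $R(D)$. Here the whole block is expanded by stick breaking, and the expansion is turned into a tree code. For every fixed $D\in(0,1/\lambda)$, as the blocklength $n$ grows, this code comes within $o(1)$ bits \emph{per block} of the best fixed-rate code of any complexity. A matching converse shows that the minimum codebook size satisfies
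\[
\ln M^*(n,D)=nR(D)+\tfrac12\ln(2\pi e n)+\ln(1-\lambda D)-\gamma+o(1),
\]
where $\gamma$ is Euler's constant. The code is specified by a table of nearly quadratic size, which is drawn at random once and is good with probability tending to one. Encoding and decoding are then deterministic. They take a nearly quadratic and a nearly linear number of real arithmetic operations, respectively.
\end{abstract}

\section{Introduction}

A lossy source code of length $n$ can be compared with the rate distortion function, or with the best code of the same length. The second comparison is more demanding. The codes known to do well in it are usually unstructured, and their encoders search an exponentially long list.

For finite alphabets, polar codes reach the rate distortion function with low complexity \cite{KU,SP}, but the bounds proved on their excess rate decay more slowly than $n^{-1/2}$ \cite{GB}. Without a complexity constraint, the excess rate at a given expected distortion is asymptotic to $(\ln n)/(2n)$, under regularity conditions \cite{ZYW}. For the excess-distortion criterion, Tan \cite{Tan} recently determined the logarithm of the optimal codebook size up to a bounded term.

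For analog sources, polar lattices provide low-complexity quantizers for squared error \cite{LLLB}, and the redundancy of random codebooks is analyzed in \cite{Zador,YZ}. Flamich, Hill, Alajaji and Linder \cite{FHAL} characterize the optimal variable-rate description of a general source to within $2.45$ bits per block. Fan \cite{Fan} finds the coefficient of $\ln n$ in the variable-rate redundancy, for finite-valued distortion measures under regularity conditions. These sharp results do not come with polynomial-time encoders.

The exponential source with one-sided error arises in the description of Poisson and Markov processes, and its rate distortion function is due to Verd\'u \cite{Verdu}. Si, Koyluoglu and Vishwanath \cite{SKV} introduced expansion coding for this source. They split each sample into its independent binary digits and compress each level of digits with a binary code. Their main theorem \cite[Theorem~5]{SKV} bounds the gap to $R(D)$ by a constant, which is $6\log_2e$ bits per sample in their proof. The later version \cite{SKAV} gives $5\log_2e$. Numerically, the gaps of the two schemes in \cite{SKV} are $0.24$ and $0.43$ bit per sample at low distortion.

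In this paper, we remove this gap at every fixed $D\in(0,1/\lambda)$ by using a different expansion. The resulting fixed-rate code has $(1+o(1))M^*(n,D)$ codewords, where $M^*(n,D)$ is the least number with which expected distortion $D$ can be achieved. Thus, for large $n$, no fixed-rate code saves even one bit on the whole block. The code is drawn from a random ensemble, and it runs in nearly quadratic time in the real arithmetic model. To prove its optimality we also determine $\ln M^*(n,D)$ up to $o(1)$. We are not aware of an earlier proof of either statement. The Laplacian source, which is also treated in \cite{SKV}, is not considered here.

Several ingredients are borrowed. The expansion is Sethuraman's stick-breaking representation of the Dirichlet distribution \cite{Seth}. Random tree codes for source coding, and their analysis as branching processes, go back to \cite{Jelinek,Gallager}. The closest algorithmic precursor is the \textsc{Consensus} method of Lehmann, Sanders, Walzer and Ziegler \cite{LSWZ}. It stores successful seeds almost optimally by searching a nearly critical tree, and it assumes independent trials with known success probabilities. Our trials all test the same source block, so they are dependent, and their success probabilities are unknown to the decoder. The main new step is an identity that keeps the search critical for every block with a given sum. The converse rests on Harris's inequality \cite{Harris}.

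Section II gives the background and develops the expansion. Section III presents the code, the converse and the main result, Theorem~\ref{thm:main}. Section IV discusses its scope. The proofs are collected in the appendices.

\section{Background}

\subsection{Source Coding Problem}

An $(M,n)$ code maps a source block $X\in\mathbb{R}^n$ to one of $M$ messages, and maps the message to an estimate $\hat X\in\mathbb{R}^n$. For a distortion measure $d$, let $M^*(n,D)$ be the least $M$ for which some $(M,n)$ code has $\EE[d(X,\hat X)]\le D$. Rates are in nats unless bits are specified.

Inequalities between vectors are coordinatewise. We write $|x|=\sum_ix_i$ for $x\ge0$, and $e_i$ for the $i$th unit vector. The notation $\tilde O$ hides powers of $\ln n$. Complexity is counted in real operations: arithmetic, comparison, $\exp$, $\ln$, table lookup, and taking the integer part of a polynomially bounded number. If $E$ is exponential with mean one, then $\EE[\ln E]=-\gamma$.

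\subsection{Stick-Breaking Decomposition of an Exponential Block}

Let $X$ have i.i.d.\ exponential coordinates, and put $S=|X|$. Given $S=s$, the block is uniform on the simplex $\Delta_s=\{x\ge0:|x|=s\}$. Hence, for $y\ge0$ with $|y|=t<s$,
\begin{equation}
\PP\{y\le X\mid S=s\}=(1-t/s)^{n-1},\label{eq:simplex}
\end{equation}
and conditionally on this event $X-y$ is uniform on $\Delta_{s-t}$.

Fix $\sigma>0$. Consider a Poisson clock on $[0,\sigma)$ with intensity $n/(\sigma-t)$. Let $I(0)$ be uniform on $\{1,\ldots,n\}$, and redraw $I(t)$ uniformly and independently at each ring of the clock. We call $(Y,I)$, where
\[
Y(t)=\int_0^te_{I(u)}\,du,
\]
a \emph{$\sigma$-path}. Note that $|Y(t)|=t$, and that the clock has unit rate in the variable $\tau=-n\ln(1-t/\sigma)$.

The rings break a stick of length $\sigma$ into pieces, and each piece is added to a random coordinate. The endpoint $Y(\sigma)$ is uniform on $\Delta_\sigma$ \cite{Seth}. The path is therefore an expansion of an exponential block with sum $\sigma$. We need the law of a partial expansion.

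\begin{lemma}\label{lem:law}
Let $0<t<\sigma$, and let $\mathcal B$ be the set of nonzero coordinates of $Y(t)$. Then $|\mathcal B|-1$ is binomial with parameters $n-1$ and $t/\sigma$. Given $Y(t)$, the index $I(t)$ is uniform on $\mathcal B$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

The next lemma is the basis of the code. Suppose that a path which stays below $x$ is weighted by the room left in its current coordinate. Then the expected weight depends on $x$ only through its sum.

\begin{lemma}\label{lem:mart}
For a fixed $x\in\Delta_\sigma$ and a $\sigma$-path, define
\[
H(t)=\frac n\sigma\,\bigl(x-Y(t)\bigr)_{I(t)}\,\one_{\{Y(t)\le x\}}.
\]
\begin{enumerate}
\item[(a)] The process $(1-t/\sigma)^{-n}H(t)$, $0\le t<\sigma$, is a martingale with mean one.
\item[(b)] If $0<\theta<1$ and $t\le(1-\theta)\sigma$, then $\PP\{Y(t)\le x\}\le(8/\theta)(1-t/\sigma)^n$.
\end{enumerate}
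\end{lemma}
\begin{proof}
See Appendix~\ref{app:mart}.
\end{proof}

\section{Exponential Source Coding}

\subsection{Problem Setup}

The samples $X_1,\ldots,X_n$ are independent with density $\lambda e^{-\lambda x}$ on $x\ge0$. As in \cite{SKV}, the distortion is the one-sided error
\[
d(x,\hat x)=\begin{cases}|x-\hat x|/n,&\hat x\le x,\\ \infty,&\text{otherwise.}\end{cases}
\]

\begin{lemma}[\cite{Verdu}; see also {\cite[Lemma~2]{SKV}}]
For $0<D\le1/\lambda$, the rate distortion function of this source is $R(D)=-\ln(\lambda D)$.
\end{lemma}

Put $\theta=\lambda D\in(0,1)$. By scaling, we take $\lambda=1$ everywhere except in the statement of Theorem~\ref{thm:main}. The constraint is then $\EE|X-\hat X|\le\theta n$. Let $f$ and $F$ be the density and distribution function of $S$, which is a gamma variable with mean and variance $n$. Define
\[
m_n=(1-\theta)\sqrt{2\pi en}\;\theta^{-n}.
\]
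We study codes with about $e^cm_n$ codewords, where $c$ is real. Both $\theta$ and $c$ are fixed, implied constants may depend on them, and $n$ is sufficiently large.

\subsection{Expansion Coding}

The codewords are partial expansions arranged in trees. By Lemma~\ref{lem:mart}, the expected weight of a path halves whenever $(1-t/\sigma)^n$ halves, so we let the path split in two at these times. A final stretch without splitting makes it unlikely that two leaves of one tree are both below the source block. Set
\[
b=\lceil\ln n\rceil,\qquad L=\Bigl\lfloor\log_2\frac{\theta^{-n}}{nb^5}\Bigr\rfloor,\qquad\theta'=\theta b^{5/n},\qquad K=n^2b^8.
\]
Then $L=O(n)$ and
\begin{equation}
\frac1{2n}<2^L\theta'^{\,n}=b^5\,2^L\theta^n\le\frac1n.\label{eq:L}
\end{equation}

\subsubsection{Codebook}
For $\vartheta\in\{\theta,\theta'\}$, a \emph{$(\sigma,\vartheta)$-tree} is a complete binary tree of depth $L$ with one further edge below each bottom node. It has $2^L$ leaves, at depth $L+1$. Put
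\[
t_\ell=\sigma(1-2^{-\ell/n})\quad(0\le\ell\le L),\qquad t_{L+1}=\sigma(1-\vartheta).
\]
The root carries a uniform index $I(0)$. Each edge from depth $\ell$ to depth $\ell+1$ carries an independent copy of the clock on $(t_\ell,t_{\ell+1}]$, together with the indices drawn at its rings. Every route from the root is thus a $\sigma$-path. It assigns a vector $Y_w$ with $|Y_w|=t_\ell$ to each node $w$ at depth $\ell$. The node is \emph{valid} for $x$ if $Y_w\le x$. All ancestors of a valid node are valid.

The codebook consists of the zero vector and the vectors at the leaves of the following independent trees.
\begin{itemize}
\item \emph{Main trees.} There are $J=\lceil e^cm_n2^{-L}\rceil$ of these. The $j$th is a $(\sigma_j,\theta)$-tree, where the $\sigma_j$ are i.i.d.\ with density $f$.
\item \emph{Reserve trees.} For each integer $\sigma$ with $|\sigma-n|\le2b\sqrt n$ there are $b$ groups, each consisting of $nb^2$ $(\sigma,\theta')$-trees.
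\end{itemize}
By \eqref{eq:L}, $J=\Theta(n^{3/2}b^5)$, while there are $O(n^{3/2}b^4)$ reserve trees. The number of messages is therefore
\begin{equation}
M=(1+O(1/b))\,e^cm_n.\label{eq:M}
\end{equation}
Apart from the message for the zero vector, a message is a tree index followed by $L$ branch bits.

\subsubsection{Encoding and decoding}
Let
\[
G=\bigl\{x\ge0:\ \max_ix_i\le3b,\ \ \bigl||x|-n\bigr|\le b\sqrt n\bigr\}.
\]
The union and Chernoff bounds give $\PP\{X\notin G\}\le2n^{-2}$. If $x\notin G$, the encoder selects the zero vector. Otherwise it puts $s=|x|$ and
\[
u(\sigma)=(1-\theta)(s-\sigma)/\theta.
\]
A valid leaf of a $(\sigma,\theta)$-tree has total error $\theta(s+u(\sigma))$. The encoder runs $b+1$ depth-first searches.
\begin{itemize}
\item The main search covers the main trees with $|u(\sigma_j)|\le\ln b$ and tests validity for $x$.
\item Each of the $b$ reserve searches covers one group with $\sigma=\lfloor s\rfloor$ and tests validity for $\sigma x/s$, which is at most $x$.
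\end{itemize}
A search expands only valid nodes, and it stops if it has expanded $K$ nodes. Among the zero vector and the valid leaves found, the encoder selects one with the largest sum. The decoder follows the branch bits in the indicated tree.

\subsubsection{A short description of the trees}
The code just described, which we call the \emph{ideal code}, has exponentially many independent edges. We generate the edges from a table instead. The method is tabulation hashing, with the familiar argument based on a previously unused cell (see \cite{Thorup}).

A \emph{word} is a vector in $[0,1)^{3b^2}$, and each node receives one. Its first $b^2$ entries $a_1,\ldots,a_{b^2}$ form the address of the node. The other entries generate the first $b^2$ rings on the edge into the node, with one entry for each exponential spacing in $\tau$ and one for each index. Further rings are omitted.

Let $K'=2(b+1)K$. The table holds $\sigma$, $I(0)$ and an independent uniform word for each root. It also holds independent uniform words $T_{\beta,k}[a]$ for $\beta\in\{0,1\}$, $1\le k\le b^2$ and $0\le a<K'$. Child $\beta$ of a node receives the word
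\[
\sum_{k=1}^{b^2}T_{\beta,k}\bigl[\lfloor K'a_k\rfloor\bigr]\pmod 1,
\]
where $(a_k)$ is the address of the parent. An only child uses $\beta=0$. We call the result the \emph{tabulated code}.

\begin{lemma}\label{lem:table}
The table has $\tilde O(n^2)$ real entries. For every table and every $x\ge0$, the tabulated code has $0\le\hat x\le x$, encoding takes $\tilde O(n^2)$ operations, and decoding takes $\tilde O(n)$ operations. The values of $\EE|X-\hat X|$ for the tabulated and ideal codes, each averaged over its ensemble, differ by $o(1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

The two kinds of tree have different roles. The reserve trees prevent rare failures from affecting the expected distortion.

\begin{lemma}\label{lem:reserve}
In the ideal code, for each $x\in G$, some reserve search finds a valid leaf with probability at least $1-n^{-2}$. Such a leaf has total error at most $\theta|x|+O(\ln b)$.
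\end{lemma}
\begin{proof}
See Appendix~\ref{app:reserve}.
\end{proof}

The main trees determine the constant term. The leaves of a main tree are strongly dependent, yet the tree covers a typical block almost as often as the union bound allows.

\begin{lemma}\label{lem:tree}
Let $|s-n|\le b\sqrt n$ and $|u(\sigma)|\le\ln b$. Let $\pi_\sigma(x)$ be the probability that a $(\sigma,\theta)$-tree has a leaf valid for $x$, and put $p_\sigma=(1-(1-\theta)\sigma/s)^{n-1}$. Then, uniformly in $s$ and $\sigma$,
\[
\EE\Bigl[\one_G(X)\Bigl(1-\frac{\pi_\sigma(X)}{2^Lp_\sigma}\Bigr)^{+}\Bigm|S=s\Bigr]=O(1/b).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

These lemmas lead to the following achievability result.

\begin{theorem}\label{thm:ach}
Fix $\theta\in(0,1)$ and $c\in\mathbb R$. The tabulated code has $(e^c+o(1))m_n$ messages. Averaged over the table, its total error satisfies
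\[
\EE|X-\hat X|\le\theta(n-c-\gamma)+o(1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Gap to the Optimal Code}

The blocks that a codeword $y\ge0$ reproduces with total error at most $r$ form the simplex
\[
E(y,r)=\{x\ge y:|x-y|\le r\},
\]
where we also allow $r=\infty$. In high dimension, large simplices of this kind cover asymptotically no more probability than independent rare events would.

\begin{lemma}\label{lem:cover}
Fix $\kappa,\omega>0$. Consider a finite family of sets $E_y=E(y,r_y)$ with $y\ge0$, $|y|\ge\kappa n$, $r_y\ge\kappa n$ and $\sum_y\PP\{X\in E_y\}\le\omega$. Uniformly over such families,
\[
\PP\Bigl\{X\in\bigcup_yE_y\Bigr\}\le1-e^{-\omega}+o(1).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\begin{theorem}\label{thm:conv}
Fix $\theta\in(0,1)$ and $c\in\mathbb R$. Every sequence of $(M,n)$ codes with $M\le(e^c+o(1))m_n$ satisfies
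\[
n\,\EE[d(X,\hat X)]\ge\theta(n-c-\gamma)-o(1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Theorems~\ref{thm:ach} and \ref{thm:conv} match, which gives the main result.

\begin{theorem}\label{thm:main}
For the exponential source with mean $1/\lambda$ and one-sided error, fix $D\in(0,1/\lambda)$. Then
\begin{equation}
\ln M^*(n,D)=nR(D)+\tfrac12\ln(2\pi en)+\ln(1-\lambda D)-\gamma+o(1).\label{eq:main}
\end{equation}
Moreover, fix $\epsilon>0$ and take the tabulated code with $c=-\gamma+\epsilon$. It has
\[
\ln M=\ln M^*(n,D)+\epsilon+o(1),
\]
and its encoder and decoder use $\tilde O(n^2)$ and $\tilde O(n)$ real operations in the worst case. With probability $1-o(1)$ over the table, both of the following hold.
\begin{enumerate}
\item[(a)] The expected distortion is at most $D$.
\item[(b)] For every $0\le\ell\le L$, the tree index and the first $\ell$ branch bits give an estimate with expected distortion at most $\lambda^{-1}\bigl(2^{-\ell/n}+O(n^{-1}\ln\ln n)\bigr)$, uniformly in $\ell$.
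\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Letting $\epsilon$ tend to zero sufficiently slowly gives codes with $(1+o(1))M^*(n,D)$ codewords. The tree index has $\frac32\log_2n+O(\ln\ln n)$ bits. Part (b) therefore says that every prefix containing this index is within $\frac32\log_2n+O(\ln\ln n)$ bits of the rate distortion bound for the block.

\section{Discussion}

At each fixed distortion, the constant gap per sample in \cite{SKV,SKAV} is replaced by a gap asymptotic to $(\ln n)/(2n)$ nats. Theorem~\ref{thm:main} shows that this gap cannot be improved by a fixed-rate code, even in its term of order $1/n$. A gap of $\delta$ per sample is reached at blocklength $O(\delta^{-1}\ln\delta^{-1})$. The price is an encoder that is nearly quadratic in $n$, whereas polar encoders are nearly linear.

The result is asymptotic, and no uniformity is claimed as $D$ approaches either end of its range. The powers of $\ln n$ have not been optimized, and the error terms in the proofs decay slowly, so we make no claim about short blocks. The table is random, and an explicit construction remains open.

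The method uses the one-sided constraint in an essential way. The total error at a valid node is determined by the source sum, the parameter $\sigma$ and the depth. For a Laplacian source with absolute error, an estimate may overshoot, and this property is lost. We do not obtain an analogue of Theorem~\ref{thm:main} in that case.

\appendices

\section{Proof of Lemma~\ref{lem:law}}\label{app:law}

Let $y\ge0$ have $k$ nonzero coordinates, one of which is $i$. Put $t=|y|$ and $a=\sigma-t$. Let $q(y,i)$ be the density of $(Y(t),I(t))$ at $(y,i)$ with respect to Lebesgue measure on any $k-1$ of these coordinates. For $k=1$ it is a probability mass. Write $\bar q(y)=\sum_jq(y,j)$.

Suppose that the last ring before $t$ occurs at $t-u$ and selects $i$. Such a ring has intensity $1/(a+u)$, and the probability of no further ring before $t$ is $(a/(a+u))^n$. Either $u<y_i$, or $u=y_i$ and coordinate $i$ has not been used before. For $k\ge2$ this gives
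\begin{equation}
q(y,i)=\int_0^{y_i}\frac{a^n\,\bar q(y-ue_i)}{(a+u)^{n+1}}\,du+\frac{a^n\,\bar q(y-y_ie_i)}{(a+y_i)^{n+1}}.\label{eq:renewal}
\end{equation}
For $k=1$ the last term is replaced by $(a/\sigma)^n/n$, the probability that $I(0)=i$ and no ring occurs. Iterating these equations from zero sums the contributions of $0,1,2,\ldots$ rings. Hence $q$ is their minimal nonnegative solution.

Consider
\[
q^\circ(y,i)=C_ka^{n-k},\qquad C_k=\frac{(k-1)!}{n\sigma^{n-1}}.
\]
With this choice the integral in \eqref{eq:renewal} equals $C_ka^n(a^{-k}-(a+y_i)^{-k})$. The last term equals $C_ka^n(a+y_i)^{-k}$, also when $k=1$. So $q^\circ$ is a solution, and $q\le q^\circ$. For fixed $t$, the mass that $q^\circ$ gives to supports of size $k$ is
\[
\binom nk\,k\,\frac{t^{k-1}}{(k-1)!}\,C_ka^{n-k}=\binom{n-1}{k-1}\Bigl(\frac t\sigma\Bigr)^{k-1}\Bigl(1-\frac t\sigma\Bigr)^{n-k}.
\]
These masses sum to one, so $q=q^\circ$ almost everywhere. This proves the first claim. The second holds because $q^\circ(y,i)$ is the same for all $i$ in the support of $y$.

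\section{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

(a) While $Y(t)\le x$, the process $H$ decreases at speed $n/\sigma$ between rings. The path can cease to be below $x$ only when $H$ has reached zero. This causes no jump, and $H$ stays at zero afterwards. At a ring with $Y(t)\le x$, the new value of $H$ has conditional mean $|x-Y(t)|/\sigma=(\sigma-t)/\sigma$. The drift of the bounded process $H$ is therefore
\[
\Bigl[-\frac n\sigma+\frac n{\sigma-t}\Bigl(\frac{\sigma-t}\sigma-H(t)\Bigr)\Bigr]\one_{\{Y(t)\le x\}}=-\frac{n}{\sigma-t}H(t).
\]
The clock intensity is bounded on compact subintervals of $[0,\sigma)$. It follows that $(1-t/\sigma)^{-n}H(t)$ is a martingale. Its mean is $\EE[H(0)]=|x|/\sigma=1$.

(b) Use the time variable $\tau\in[0,n\ln(1/\theta)]$, and let $\alpha(\tau)$ be the probability that $Y\le x$ at that time. By (a), $\EE[H]=e^{-\tau}$. On this range $dt/d\tau\ge\theta\sigma/n$. Suppose that $Y\le x$ at time $\tau+\frac14$. Then $Y\le x$ at time $\tau$, and either a ring occurred in between or $H\ge\theta/4$ at time $\tau$. By Markov's inequality,
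\[
\alpha(\tau+\tfrac14)\le\tfrac14\alpha(\tau)+(4/\theta)e^{-\tau}.
\]
The bound $\alpha(\tau)\le(8/\theta)e^{-\tau}$ is trivial for $\tau\le\frac14$. It extends to the whole range by induction, since $6e^{1/4}<8$.

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

The table has $O(b^4K')$ real entries. Computing a word and its edge takes $O(b^4)$ operations. A search keeps the current vector $Y_w$ in one array. An edge changes at most $b^2+1$ coordinates, and only these need to be tested and later restored. The encoder scans the $J$ values $\sigma_j$ and expands at most $K'/2$ nodes. The decoder follows $L+1$ edges. This proves the complexity bounds. The inequality $0\le\hat x\le x$ holds by construction.

Fix $x$. First compare the tabulated code with a code in which all nodes have independent uniform words. No node is expanded twice, because the searches use disjoint trees. Call an expansion \emph{fresh} if, for some $k$, the cell $(k,\lfloor K'a_k\rfloor)$ has not been used by an earlier expansion. The two table words in that cell are independent of everything read so far. The children in a fresh expansion therefore receive uniform words, independent of each other and of all earlier words. So the two runs can be coupled to agree until the first expansion that is not fresh.

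With independent words, the addresses do not influence the search. Given the order of expansions, they are independent and uniform. For each $k$, at most half of the cells have been used. Thus each expansion fails to be fresh with probability at most $2^{-b^2}$.

Next compare the code with independent words to the ideal code. By \eqref{eq:L}, each edge has length $O(b)$ in the variable $\tau$. It has more than $b^2$ rings with probability at most $2^{-b^2}$, and at most $K'$ edges are examined.

Altogether, the tabulated and ideal estimates can be coupled to agree except with probability $2K'2^{-b^2}=o(1/n)$. Both total errors lie in $[0,|x|]$, and $\EE[S]=n$. The last claim follows.

\section{Proof of Lemma~\ref{lem:reserve}}\label{app:reserve}

Let $s=|x|$ and $\sigma=\lfloor s\rfloor$. Apply Lemma~\ref{lem:mart} to $\sigma x/s\in\Delta_\sigma$. Since $x\in G$, we have $H\le3bn/s\le4b$ along every path.

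For one reserve tree, let $N$ be the sum of $H(t_{L+1})$ over its leaves. By Lemma~\ref{lem:mart}(a) and \eqref{eq:L},
\[
\mu:=\EE[N]=2^L\theta'^{\,n}\in\bigl(1/(2n),1/n\bigr].
\]
The diagonal terms of $N^2$ contribute at most $4b\mu$ to its mean. For $0\le\ell<L$, there are $2^{2L-\ell-1}$ ordered pairs of leaves whose last common node has depth $\ell$. Their continuations from that node are conditionally independent. By Lemma~\ref{lem:mart}(a), each such pair contributes
\[
\EE\bigl[(\theta'^{\,n}2^\ell H(t_\ell))^2\bigr]\le\theta'^{\,2n}4^\ell\cdot4b\,2^{-\ell}.
\]
Hence $\EE[N^2]\le4b\mu+2bL\mu^2$. By the Cauchy--Schwarz inequality,
\[
\PP\{N>0\}\ge\frac{\mu}{4b+2bL\mu}=\Omega\Bigl(\frac1{nb}\Bigr).
\]
A group of $nb^2$ trees thus has no valid leaf with probability $e^{-\Omega(b)}$.

By Lemma~\ref{lem:mart}(b), a tree has on average at most $8/\theta$ valid nodes at each depth. A group has on average $O(n^2b^2)$ valid nodes, so its search reaches the limit $K$ with probability $O(b^{-6})$. For large $n$, each reserve search therefore fails with probability at most $e^{-2}$. The $b$ groups are independent, and all of them fail with probability at most $e^{-2b}\le n^{-2}$.

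Finally, the total error of a valid reserve leaf is $s-\sigma(1-\theta')\le1+\theta's=\theta s+O(\ln b)$.

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Throughout this proof, $X$ is uniform on $\Delta_s$ and independent of the tree. Write $u=u(\sigma)$, $p=p_\sigma$ and $t_*=t_{L+1}$. For $t=\sigma(1-a)$ with $a\in[\theta,1]$,
\[
1-\frac ts=a\Bigl(1+\frac{\theta(1-a)}{a(1-\theta)}\cdot\frac us\Bigr).
\]
The coefficient of $u/s$ lies in $[0,1]$, and it equals one when $a=\theta$. Since $|u|\le\ln b$, we obtain
\begin{align}
\frac{2^{-\ell}}{2b}&\le(1-t_\ell/s)^n\le2b\,2^{-\ell}\qquad(0\le\ell\le L),\label{eq:mismatch}\\
p&=\theta^{n-1}e^u(1+O(1/b)).\label{eq:p}
\end{align}

Fix one leaf. Let $A$ be the event that it is valid, and $A'$ the event that some other leaf is valid. Counting only trees with exactly one valid leaf gives
\[
\pi_\sigma(X)\ge2^L\bigl(\PP(A\mid X)-\PP(A\cap A'\mid X)\bigr).
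\]
It is therefore enough to show that
\begin{equation}
\EE\bigl|\PP(A\mid X)-p\bigr|=O(p/b),\qquad\PP(\{X\in G\}\cap A\cap A')=O(p/b).\label{eq:two}
\end{equation}

\emph{1) Change of clock.} Let $\tilde\PP$ be the law under which the clock on the route to the fixed leaf has intensity $\tilde\nu(t)=n/(s-t)$ in place of $\nu(t)=n/(\sigma-t)$. The times $t_\ell$ and all other edges are unchanged. On $[0,t_*]$ both intensities are $\Theta(1)$, and they differ by $O(\ln b/n)$. The relative entropy between the two laws of the route is at most
\[
\int_0^{t_*}\Bigl(\nu\ln\frac\nu{\tilde\nu}-\nu+\tilde\nu\Bigr)dt\le\int_0^{t_*}\frac{(\nu-\tilde\nu)^2}{\tilde\nu}\,dt=O\Bigl(\frac{\ln^2b}n\Bigr).
\]
By Pinsker's inequality, their total variation distance is $O(\ln b/\sqrt n)$.

By \eqref{eq:simplex}, the event $A$ has probability exactly $p$ given any realization of the route. The restrictions of $\PP$ and $\tilde\PP$ to $A$ therefore differ by $O(p\ln b/\sqrt n)$ in total variation. So it suffices to prove \eqref{eq:two} under $\tilde\PP$.

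Under $\tilde\PP$ the route is an $s$-path $(Y,I)$, and Lemma~\ref{lem:mart} applies with $x=X$. On $A$, put $Z=X-Y(t_*)$ and $h=nZ_{I(t_*)}/|Z|$. Then $h\one_A=H(t_*)/(1-t_*/s)$. With $\mathcal F_t$ denoting the history of the route, Lemma~\ref{lem:mart}(a) gives
\begin{equation}
\tilde\EE[h\one_A\mid X,\mathcal F_t]=p\,(1-t/s)^{-n}H(t),\qquad\tilde\EE[h\one_A\mid X]=p.\label{eq:weight}
\end{equation}
Given the route and $A$, the vector $Z$ is uniform on a simplex. The variables $nZ_i/|Z|$ then have mean one, variance $(n-1)/(n+1)$ and negative covariances. Each is less than $1/b$ with probability $1-(1-1/(nb))^{n-1}\le1/b$.

\emph{2) The first estimate.} By Lemma~\ref{lem:law}, the conditional mean of $h$ given $(X,Y(t_*))$ is, on $A$,
\[
\bar h=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\frac{nZ_i}{|Z|}.
\]
Given $Y(t_*)$ and $A$, this average has mean one and variance at most $1/|\mathcal B|$. The binomial law in Lemma~\ref{lem:law} gives $\tilde\EE[1/|\mathcal B|]\le s/(nt_*)$. Using \eqref{eq:weight}, we find
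\[
\EE\bigl|\tilde\PP(A\mid X)-p\bigr|=\EE\bigl|\tilde\EE[(1-h)\one_A\mid X]\bigr|\le\tilde\EE\bigl[|1-\bar h|\one_A\bigr]\le p\sqrt{\frac s{nt_*}}=O\Bigl(\frac p{\sqrt n}\Bigr).
\]

\emph{3) The second estimate.} Let $w$ be another leaf whose last common node with the fixed leaf has depth $\ell$. Let $A_w$ be the event that $w$ is valid. By \eqref{eq:simplex}, $\tilde\PP(A_w)=p$. Given $X$ and $\mathcal F_{t_\ell}$, this event is independent of the rest of the fixed route. Also $H\le4b$ when $X\in G$. From \eqref{eq:weight} and \eqref{eq:mismatch},
\[
\tilde\EE[\one_G(X)\,h\one_A\one_{A_w}]\le8b^2\,2^\ell p^2.
\]
There are $2^{L-\ell-1}$ such leaves for each $\ell<L$. The sum over all $w$ is at most $4b^2L2^Lp^2$, which is $O(p/b^2)$ by \eqref{eq:L} and \eqref{eq:p}. Separating the cases $h<1/b$ and $h\ge1/b$ gives
\[
\tilde\PP(\{X\in G\}\cap A\cap A')\le p/b+b\cdot O(p/b^2)=O(p/b).
\]
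This proves \eqref{eq:two}.

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

The number of messages is given by \eqref{eq:M}. By Lemma~\ref{lem:table}, we may work with the ideal code. Put $v=\ln b$ and $\zeta=(S-n)/\sqrt n$, and define
\[
U=\frac{|X-\hat X|}\theta-S,\qquad U^\circ=\ln E-c-\frac12+\frac{\zeta^2}2,
\]
where $E$ is an independent exponential variable with mean one. Then $\EE[U^\circ]=-\gamma-c$, and the second moment of $U^\circ$ is bounded in $n$. We must show that $\EE[U]\le\EE[U^\circ]+o(1)$.

\emph{1) Comparison of tails.} Condition on $S=s$ with $|s-n|\le b\sqrt n$, and fix $u\in[-v,v]$. Let $\Sigma=\{\sigma:-v\le u(\sigma)\le u\}$ and
\[
\Lambda(x)=J\int_\Sigma f(\sigma)\pi_\sigma(x)\,d\sigma,\qquad\Lambda_0=J\int_\Sigma f(\sigma)2^Lp_\sigma\,d\sigma.
\]
The main trees are i.i.d. Hence, given $X=x$, the probability that none with $\sigma_j\in\Sigma$ has a valid leaf is at most $e^{-\Lambda(x)}$.

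On $\Sigma$, Stirling's formula gives $f(\sigma)=(2\pi n)^{-1/2}e^{-\zeta^2/2}(1+O(1/b))$. Use \eqref{eq:p} and change the variable from $\sigma$ to $u(\sigma)$, which contributes a factor $\theta/(1-\theta)$. By the definitions of $J$ and $m_n$,
\begin{equation}
\Lambda_0=(1+O(1/b))\,e^{c+1/2-\zeta^2/2}\,(e^u-1/b).\label{eq:intensity}
\end{equation}
If $\Lambda_0>0$, convexity gives $e^{-\Lambda}\le e^{-\Lambda_0}+(1-\Lambda/\Lambda_0)^+$. The last term is at most a weighted average over $\sigma\in\Sigma$ of $(1-\pi_\sigma/(2^Lp_\sigma))^+$. Lemma~\ref{lem:tree} and \eqref{eq:intensity} now yield
\[
\EE[\one_G(X)e^{-\Lambda(X)}\mid S=s]\le e^{-\Lambda_0}+O(1/b)=\exp\bigl(-e^{u+c+1/2-\zeta^2/2}\bigr)+O(1/b).
\]
This bound also holds when $\Lambda_0=0$. Its leading term equals $\PP\{U^\circ>u\mid S=s\}$.

It remains to account for the limit $K$. The expected number of trees in the main search is $O(Jv/\sqrt n)=O(nb^5v)$. By \eqref{eq:simplex} and \eqref{eq:mismatch}, each has on average $O(nb)$ valid nodes. The main search thus reaches the limit with conditional probability $O(v/b^2)$. If it does not, and if a main tree with $\sigma_j\in\Sigma$ has a valid leaf, then $U\le u$. Averaging over $S$ and including the event $X\notin G$, we obtain
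\begin{equation}
\PP\{U>u\}\le\PP\{U^\circ>u\}+O(1/b)\qquad\text{uniformly for }|u|\le v.\label{eq:tails}
\end{equation}

\emph{2) Integration.} Let $\mathcal E$ be the event that $X\notin G$ or that all reserve searches fail. By Lemma~\ref{lem:reserve}, $\PP(\mathcal E)\le3n^{-2}$, and outside $\mathcal E$ we have $U\le Cv$ for a constant $C$. We always have $U\le S/\theta$, and
\begin{equation}
\EE[S\one_{\mathcal E}]\le2n\,\PP(\mathcal E)+\EE[S\one_{\{S>2n\}}]=o(1).\label{eq:rare}
\end{equation}
Therefore
\[
\EE[U]\le-v+\int_{-v}^v\PP\{U>u\}\,du+Cv\,\PP\{U>v\}+o(1).
\]
By \eqref{eq:tails}, the first two terms add up to at most $\EE[\max(U^\circ,-v)]+O(v/b)$. Since $U^\circ$ has bounded second moment, this is $\EE[U^\circ]+o(1)$. For the same reason, the third term is $Cv\cdot O(v^{-2}+b^{-1})=o(1)$. This completes the proof.

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

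Harris's inequality \cite{Harris} states that, for independent real random variables, decreasing events are positively correlated. Equivalently, an increasing event and a decreasing event are negatively correlated. The sets $E_y$ are not monotone, because of the constraint on the sum. We handle this constraint by revealing a noisy copy of $X$ that nearly determines the sum.

The sets $E_y$ with $\max_iy_i>2\ln n$ together have probability at most $1/n$, and we discard them. Put $\delta=n^{-2/3}$. Each remaining $y$ has at least $(\kappa-\delta)n/(2\ln n)$ coordinates with $y_i\ge\delta$.

Let $\xi$ be uniform on $\{0,\delta\}^n$ and independent of $X$. Put
\[
W=X+\xi,\qquad\Xi=|\xi|-n\delta/2,\qquad N_y=\#\{i:y_i\ge\delta,\ W_i<y_i+\delta\}.
\]
The variable $\Xi$ is sub-Gaussian with variance parameter $n\delta^2/4\to0$. Hence $\Xi\to0$ in probability and $\EE[e^{|\Xi|/\kappa}]\to1$. Fix $\eta>0$ and an integer $j\ge1$, and define the events
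\[
E_y'=\{X\ge y\}\cap\{|W|-n\delta/2-|y|\le r_y+\eta\}\cap\{N_y\ge j\}.
\]
We also write $E_y$ for the event $\{X\in E_y\}$.

\emph{1) The events $E_y'$ cover almost all of $\bigcup E_y$.} We have $E_y\cap\{\Xi\le\eta\}\cap\{N_y\ge j\}\subseteq E'_y$. Given $X\ge y$, the vector $Z=X-y$ has i.i.d.\ exponential coordinates and is independent of $\xi$. Under this conditioning, $N_y$ is binomial with success probability $(1-e^{-\delta})/2$ and mean $\Omega(n^{1/3}/\ln n)$. The event $\{N_y<j\}$ is increasing in $(Z,\xi)$, and $\{|Z|\le r_y\}$ is decreasing. By Harris's inequality, $\PP\{N_y<j\mid E_y\}=o(1)$ uniformly in $y$. Since $\sum_y\PP(E_y)\le\omega$,
\[
\PP\Bigl(\bigcup_yE_y\Bigr)\le\PP\Bigl(\bigcup_yE_y'\Bigr)+o(1).
\]

\emph{2) Their total probability is not much larger.} We have $\PP(E_y)=e^{-|y|}F(r_y)$. For $a\ge0$ and $r\ge\kappa n$, rescaling the integral that defines $F$ gives
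\[
F(r+a)\le(1+a/r)^nF(r)\le e^{a/\kappa}F(r).
\]
On $E'_y$ we have $|X-y|\le r_y+\eta+|\Xi|$, and $\Xi$ is independent of $X$. Therefore
\[
\sum_y\PP(E'_y)\le\omega\,e^{\eta/\kappa}(1+o(1)).
\]

\emph{3) Given $W$, they are increasing and rare.} Conditionally on $W$, the coordinates of $X$ are independent, and $X_i\in\{W_i-\delta,W_i\}$. If $W_i\ge\delta$, the larger value has probability $1/(1+e^\delta)\le1/2$. Each $E'_y$ is now either empty or equal to the increasing event $\{X\ge y\}$. Every coordinate counted by $N_y$ satisfies $X_i\ge y_i$ with conditional probability at most $1/2$. Thus $p_y:=\PP(E'_y\mid W)\le2^{-j}$. By Harris's inequality,
\[
\PP\{\text{no }E_y'\text{ occurs}\mid W\}\ge\prod_y(1-p_y)\ge\exp\Bigl(-\frac{\sum_yp_y}{1-2^{-j}}\Bigr).
\]
Take expectations and apply Jensen's inequality. Together with steps 1 and 2, this gives
\[
\PP\Bigl(\bigcup_yE_y\Bigr)\le1-\exp\Bigl(-\frac{\omega e^{\eta/\kappa}}{1-2^{-j}}\Bigr)+o(1),
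\]
uniformly over the families. Let $n\to\infty$, and then $\eta\to0$ and $j\to\infty$.

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Replacing a codeword by its positive part cannot increase the distortion, and neither can adding codewords. So we assume that all codewords are nonnegative and that $M=(e^c+o(1))m_n$. Let $\rho$ be the minimum of $|X-y|$ over codewords $y\le X$. We may assume that such a codeword exists almost surely, since otherwise the expected distortion is infinite. It suffices to bound $\EE[\rho]$ from below. Define
\[
\psi(r)=r+\ln F(r)=\ln\sum_{k\ge n}\frac{r^k}{k!},\qquad V=\ln M+\psi(\rho)-S.
\]
The gamma density is log-concave, and hence so is $F$. Thus $\psi$ is concave, and $\psi'\ge1$.

\emph{1) The law of $V$.} We claim that, for each real $v$,
\begin{equation}
\PP\{V\le v\}\le e^v,\qquad\limsup_{n\to\infty}\PP\{V\le v\}\le1-\exp(-e^v).\label{eq:V}
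\end{equation}
For each codeword $y$, let $r_y\in(0,\infty]$ be the largest $r$ with $e^{-|y|}F(r)\le e^v/M$. The codeword attaining $\rho$ satisfies $e^V=Me^{-|y|}F(\rho)$. So $V\le v$ implies $X\in E(y,r_y)$ for that codeword. These $M$ sets have total probability at most $e^v$, which proves the first bound.

For the second bound we check the hypotheses of Lemma~\ref{lem:cover}. If $r_y$ is finite, then $(er_y/n)^n\ge F(r_y)\ge e^v/M$. Since $M^{-1/n}\to\theta$, this gives $r_y\ge\theta n/3$ for large $n$. Next, the event $|S-n|\le n^{2/3}$ has probability $1-o(1)$. On this event, $V\le v$ implies
\[
\rho^n/n!\le e^{\psi(\rho)}\le e^{v+S}/M,
\]
and so $\rho\le(\theta+o(1))n$. The codeword attaining $\rho$ then has $|y|=S-\rho\ge(1-\theta)n/2$. Applying Lemma~\ref{lem:cover} to the codewords with this property proves \eqref{eq:V}.

\emph{2) A tangent bound.} Put $\beta=1/\psi'(\theta S)\in(0,1]$ and
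\[
B=S-\psi(\theta S)-\ln m_n+\tfrac12.
\]
By concavity of $\psi$,
\begin{equation}
\rho-\theta S\ge\beta\bigl(\psi(\rho)-\psi(\theta S)\bigr)=\beta\Bigl(V+B-\frac12-\ln\frac M{m_n}\Bigr).\label{eq:tangent}
\end{equation}
For $k\ge n$ we have $e^{-S}S^k/k!\le e^{-k}k^k/k!\le(2\pi n)^{-1/2}$. Summing with weights $\theta^k$ gives
\[
e^{\psi(\theta S)-S}\le\frac{\theta^n}{(1-\theta)\sqrt{2\pi n}},
\]
which says that $B\ge0$.

Write $e^{\psi(r)}=g(r)r^n/n!$, where $g(r)=\sum_{j\ge0}r^jn!/(n+j)!$. Then $\psi'(r)=1+n/(rg(r))$. If $r/n\to\theta$, then $g(r)\to1/(1-\theta)$ by dominated convergence. Hence $\beta\to\theta$ in probability. By Stirling's formula, $B$ differs from $S-n-n\ln(S/n)$ by a term tending to zero in probability. The central limit theorem then shows that $B$ converges in distribution to half the square of a standard normal variable. By Fatou's lemma,
\[
\liminf\EE[\beta B]\ge\theta/2.
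\]

\emph{3) Expectations.} By \eqref{eq:V} and the convergence of $\beta$,
\[
\limsup\PP\{\beta V\le v\}\le1-\exp(-e^{v/\theta})=\PP\{\theta\ln E\le v\},
\]
where $E$ is exponential with mean one. For $v<0$ we also have $\PP\{\beta V\le v\}\le\PP\{V\le v\}\le e^v$, because $\beta\le1$. We may therefore apply Fatou's lemma to both integrals in
\[
\EE[\beta V]=\int_0^\infty\PP\{\beta V>v\}\,dv-\int_{-\infty}^0\PP\{\beta V\le v\}\,dv.
\]
This gives $\liminf\EE[\beta V]\ge\theta\,\EE[\ln E]=-\theta\gamma$. Finally, $\EE[\beta]\to\theta$ and $\ln(M/m_n)\to c$. Taking expectations in \eqref{eq:tangent} yields
\[
\liminf\,(\EE[\rho]-\theta n)\ge\theta\bigl(-\gamma+\tfrac12-\tfrac12-c\bigr)=-\theta(c+\gamma).
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Scale to $\lambda=1$. The right side of \eqref{eq:main} is $\ln m_n-\gamma+o(1)$. Fix $\epsilon>0$. By Theorem~\ref{thm:conv} with $c=-\gamma-\epsilon$, for large $n$ no code with $M\le e^{-\gamma-\epsilon}m_n$ has expected total error at most $\theta n$. By Theorem~\ref{thm:ach} with $c=-\gamma+\epsilon$, some code with $M=(e^{-\gamma+\epsilon}+o(1))m_n$ does. Since $\epsilon$ is arbitrary, \eqref{eq:main} follows. The size and complexity of the tabulated code are given by \eqref{eq:M} and Lemma~\ref{lem:table}.

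(a) Let $\mathcal D(T)$ be the expected total error for a given table $T$. Theorem~\ref{thm:conv} applies to every sequence of tables, so
\[
\inf_T\mathcal D(T)\ge\theta(n-\epsilon)-o(1).
\]
By Theorem~\ref{thm:ach}, the average of $\mathcal D(T)$ is at most $\theta(n-\epsilon)+o(1)$. Thus $\mathcal D(T)-\inf\mathcal D$ is nonnegative with mean $o(1)$, and $\inf\mathcal D=\theta(n-\epsilon)+o(1)$. Markov's inequality gives $\PP\{\mathcal D(T)>\theta n\}=o(1)$.

(b) Given the tree index and $\ell$ branch bits, the decoder outputs the vector at the corresponding node of depth $\ell$. This node is an ancestor of a valid leaf, so it is valid. Every tree searched by the encoder has $|s-\sigma|=O(\ln b)$. The total error is therefore
\[
s-\sigma(1-2^{-\ell/n})\le s\,2^{-\ell/n}+O(\ln b).
\]
If the encoder selects the zero vector, the decoder outputs zero for every $\ell$, and the total error is $S$. By \eqref{eq:rare} and the coupling in Appendix~\ref{app:table}, this case contributes $o(1)$ to the expected total error on average over the table. By Markov's inequality, it contributes at most one for a set of tables of probability $1-o(1)$, and this set does not depend on $\ell$. Taking expectations over the source and dividing by $n$ proves (b).

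\end{document}
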